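\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{On the determination of the gamma semigroup by one of its quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The gamma semigroup is determined, among all convolution semigroups of probabilities on $[0,\infty)$, by its median, or any other fixed $p$-quantile, as a function of the shape parameter. The same holds for every semigroup without drift whose L\'evy tail is slowly varying at the origin, and for the one-sided stable semigroups of index below a threshold which tends to $1$ as $p\to 1$.
\end{abstract}

\section{Introduction}
For a convolution semigroup $\{\mu_x\}_{x>0}$ of probabilities on $[0,\infty)$ (a \emph{semigroup} for short) and for $p\in(0,1)$, put
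\begin{equation*}
F_x(t)=\mu_x([0,t]),\qquad m_p(x)=\min\{t\geq 0: F_x(t)\geq p\}.
\end{equation*}
The semigroup is described by its drift $d\geq 0$ and its L\'evy measure $\Pi$. In terms of the tail $N(t)=\Pi((t,\infty))$, which is integrable near zero, the Laplace transform of $\mu_x$ is $e^{-x\phi(\lambda)}$, where
$$
\phi(\lambda)=d\lambda+\lambda\int_0^\infty e^{-\lambda t}N(t)\,dt.
$$
The gamma semigroup $e^{-t}t^{x-1}dt/\Gamma(x)$ has $d=0$ and $\Pi(dt)=e^{-t}dt/t$. Its $p$-quantile will be denoted by $g_p$.

Berg and Pedersen \cite[Proposition 2.1]{BP} obtained the monotonicity of $g_{1/2}$ from the semigroup property. Pedersen \cite{P} extended this to $g_p$ and proved that
\begin{equation}
\label{eq:gp}
g_p(x)\sim e^{-\gamma}p^{1/x}\quad\text{as } x\to 0,
\end{equation}
and moreover that $p^{-1/x}g_p(x)$ has a Taylor expansion at the origin in which $p$ does not appear. Much information is therefore lost in that expansion. This suggests asking how much is retained by the function $g_p$ itself: \emph{can another semigroup have the same $p$-quantile for all $x$?}

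The known asymptotic results do not settle this. The relation $m_p(x)^x\to p$ holds for every semigroup with $d=0$ and $N(t)\sim\log(1/t)$ at zero, see \cite{BLS}. The expansion at infinity (see \cite{T,NOD,P}) is of Cornish--Fisher type. To compare it with that of another semigroup one needs moments, and for the median every term after the first brings in two new cumulants.

We say that a semigroup is \emph{determined by its $p$-quantile} if no other semigroup has the same function $m_p$. No moments, density or regularity are required of the competing semigroup. In Theorem \ref{thm:main} we find numbers $\kappa(p)\in(1,2)$, tending to $2$ as $p\to1$, such that every semigroup satisfying
$$
m_p(\kappa(p)x)\geq 2m_p(x)\quad\text{for all sufficiently small } x
$$
is determined by its $p$-quantile. By \eqref{eq:gp} this applies to the gamma semigroup for every $p$, so the answer to the question is no. More precisely, knowing $g_p$ on $(0,x_0)$ amounts to knowing that $d=0$ and knowing the L\'evy tail on $(0,g_p(x_0))$, see Corollary \ref{cor:gamma}.

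Corollary \ref{cor:rv} covers all semigroups without drift whose tail is regularly varying at zero of index $-a$, where $0\leq a<\log_2\kappa(p)$. Theorem \ref{thm:pairs} gives uniqueness for every $p$ under assumptions on both semigroups, for instance when both have regularly varying L\'evy densities of index between $-2$ and $-1$. Whether \emph{every} semigroup is determined by its $p$-quantile is left open. In Appendix \ref{sec:limit} we deduce that convergence of one quantile function to $g_p$ forces sums of independent, identically distributed, non-negative variables to converge to the gamma distribution.

The closest earlier results that we know of concern natural exponential families. Letac, Mattner and Piccioni \cite{LMP} characterized the normal law by the medians of its exponential family. Piccioni, Ko{\l}odziejek and Letac \cite{PKL} treated other quantiles, and characterized the gamma laws by a quantile as a function of the \emph{scale} parameter. In these problems the condition is linear in the unknown measure and leads to a convolution equation of Choquet--Deny type, whereas convolution powers depend non-linearly on the measure. Kwa\'snicki \cite{K} proved that a law on $\mathbb R$ which charges $(0,\infty)$ is determined by the restrictions of its convolution powers to that half-line. There a whole measure is given for each power, and here only one number.

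The following elementary facts are used throughout. We write $c=-\log p$.
\begin{lemma}
\label{lemma:basic}
For any semigroup, $m_p(x)/x\to d$ as $x\to0$. Suppose that $d=0$ and $\Pi\neq0$. Then, for $x,s,t>0$,
\begin{equation}
\label{eq:bounds}
e^{-xN(s)}\left(1-\frac xt\int_0^sN(u)\,du\right)\leq F_x(t)\leq e^{-xN(t)}.
\end{equation}
For $t>0$ the function $x\mapsto F_x(t)$ is continuous and strictly decreasing from $1$ to $0$. If $\xi(t)$ is defined by $F_{\xi(t)}(t)=p$, then $\xi$ is non-decreasing,
\begin{equation}
\label{eq:inverse}
m_p(x)\leq t\iff x\leq\xi(t),
\end{equation}
and
\begin{equation}
\label{eq:tail}
\xi(t)N(t)\leq c.
\end{equation}
\end{lemma}
\begin{proof}
Since $x\phi(\lambda/x)\to d\lambda$, the image of $\mu_x$ under $t\mapsto t/x$ tends to the point mass at $d$. This gives the first assertion.

Split the L\'evy measure at $s$. Then $\mu_x$ is the convolution of a law of mean at most $x\int_0^sN$ and a compound Poisson law with mass $e^{-xN(s)}$ at zero and no mass in $(0,s]$. Markov's inequality gives the lower bound in \eqref{eq:bounds}, and the choice $s=t$ gives the upper bound.

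Taking $s$ small we see that $F_x(t)>0$. Also $F_x(t)<1$, because $\mu_x$ has unbounded support. The inequality $F_{x+h}(t)\leq F_x(t)F_h(t)$ now shows that $F_x(t)$ decreases strictly to $0$. The limit at $x=0$ is $1$ since $\mu_x\to\delta_0$. If $\Pi$ is finite then $x\mapsto\mu_x$ is continuous in total variation. If $\Pi$ is infinite then $\mu_x$ has no atoms (\cite[Theorem 27.4]{S}), and the continuity of $x\mapsto F_x(t)$ follows from weak continuity. The remaining assertions are immediate.
\end{proof}

For $p=1/2$, $\xi(t)$ is the median of the time at which the associated subordinator passes the level $t$. The mean of that time is the renewal function, which is well known to determine the semigroup. Our question is whether the median can replace the mean.

\section{Two semigroups with a common quantile}
\label{sec:two}
All functions and measures live on $[0,\infty)$. We write $\|f\|_t=\int_0^t|f|$ for a function, and $\|\beta\|_t$ for the total variation of a measure on $[0,t]$, so that
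$$
\|f*\beta\|_t\leq\|f\|_t\|\beta\|_t.
$$
If probabilities $\nu_n$ converge weakly to $\nu$ and $f$ is locally integrable, then $\|f*\nu_n-f*\nu\|_t\to0$, as is seen by approximating $f$ by continuous functions.

In this section and the next, $\{\mu_x\}$ and $\{\tilde\mu_x\}$ are semigroups without drift and with non-zero L\'evy measures. A tilde marks the objects attached to the second one. Put
$$
\Delta=\tilde N-N,\qquad D_x=F_x-\tilde F_x.
$$
For $\theta\in[0,1]$ let $\{\mu_x^\theta\}$ be the semigroup without drift and with tail $N^\theta=N+\theta\Delta$, and let $F_x^\theta$ be its distribution function.
\begin{lemma}
\label{lemma:duhamel}
Almost everywhere on $(0,\infty)$,
$$
F_x^{\theta_1}-F_x^{\theta_2}=x\int_{\theta_1}^{\theta_2}\Delta*\mu_x^\theta\,d\theta.
$$
In particular $D_x/x$ is the average of $\Delta*\mu_x^\theta$ over $\theta\in[0,1]$.
\end{lemma}
\begin{proof}
Let $L$ be the Laplace transform of $\Delta$. The transform of $F_x^\theta$ is $\lambda^{-1}e^{-x(\phi+\theta\lambda L)}$. Its derivative with respect to $\theta$ is $-xLe^{-x(\phi+\theta\lambda L)}$, which is the transform of $-x\Delta*\mu_x^\theta$.
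\end{proof}

From now until the end of Section \ref{sec:origin} we assume that, for some $b\in(0,\infty]$,
\begin{equation}
\label{eq:common}
\xi(t)=\tilde\xi(t),\quad 0<t<b.
\end{equation}
Thus $D_{\xi(t)}(t)=0$ for these $t$. The size of $\Delta$ will be measured by
$$
V(t)=\sup_{0\leq\theta\leq1}\|\Delta*\mu^\theta_{\xi(t)}\|_t,\qquad
U(x)=\sup_{0<s<m_p(x)}V(s),
$$
where $U(x)=0$ if $m_p(x)=0$. The function $U$ is non-decreasing, and $V(t)\leq\|\Delta\|_t$.

Titchmarsh's convolution theorem (see \cite[Theorem 4.3.3]{H}) says that the left end points of supports add under convolution. Since $0$ belongs to the support of $\mu_x$ and $\Delta$ is right-continuous, it follows that
\begin{equation}
\label{eq:titchmarsh}
V(t)=0\ \Longrightarrow\ \Delta=0\text{ on }(0,t).
\end{equation}

The next lemma expresses that, as the interval $[0,m_p(x)]$ grows with $x$, no mass of $|D_x|$ enters it through the end point.
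\begin{lemma}
\label{lemma:mass}
For $0<t<b$,
$$
\|D_{\xi(t)}\|_t\leq\int_0^{\xi(t)}U(x)\,dx.
$$
\end{lemma}
\begin{proof}
Let $h=\xi(t)/n$, $x_j=jh$ and $t_j=m_p(x_j)$ for $0\leq j\leq n$, with $\mu_0=\tilde\mu_0=\delta_0$. Then $t_0=0$, and $t_n\leq t$ does not depend on $n$. For $t_n<s\leq t$ we have $\xi(s)=\xi(t)$ by \eqref{eq:inverse}, and hence $D_{\xi(t)}(s)=0$. It is therefore enough to estimate $\|D_{x_n}\|_{t_n}$.

The semigroup property gives
$$
D_{x+h}=D_x*\mu_h+D_h*\tilde\mu_x.
$$
By Lemma \ref{lemma:duhamel}, $D_h$ is the convolution of $h\Delta$ with a probability. Consequently
$$
\|D_{x_{j+1}}\|_{t_{j+1}}\leq\|D_{x_j}\|_{t_j}+\int_{t_j}^{t_{j+1}}|D_{x_j}(s)|\,ds+h\|\Delta*\tilde\mu_{x_j}\|_{t_{j+1}}.
$$
If $0<s<t_{j+1}$ then $\xi(s)<x_{j+1}$, so that $\|\Delta*\tilde\mu_{x_{j+1}}\|_s\leq V(s)$. Letting $s\to t_{j+1}$ and using the triangle inequality we get
$$
\|\Delta*\tilde\mu_{x_j}\|_{t_{j+1}}\leq U(x_{j+1})+\|\Delta-\Delta*\tilde\mu_h\|_t.
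$$
Summation over $j$ yields
$$
\|D_{x_n}\|_{t_n}\leq\sum_{j=0}^{n-1}\int_{t_j}^{t_{j+1}}|D_{x_j}(s)|\,ds+h\sum_{j=1}^nU(x_j)+\xi(t)\|\Delta-\Delta*\tilde\mu_h\|_t.
$$
Let $n\to\infty$. The last term tends to $0$, and the middle term tends to the integral of the bounded monotone function $U$. In the first term we have $x_j\leq\xi(s)<x_{j+1}$ when $t_j\leq s<t_{j+1}$ and $s>0$. For fixed $s\in(0,t_n)$ the integrand therefore tends to $|D_{\xi(s)}(s)|=0$, by Lemma \ref{lemma:basic}. It is bounded by $1$, so this term also tends to $0$.
\end{proof}

This reduces the problem to an arbitrarily small neighbourhood of the origin.
\begin{prop}
\label{prop:continuation}
If $\Delta=0$ on $(0,a)$ for some $a>0$, then $\Delta=0$ on $(0,b)$.
\end{prop}
\begin{proof}
It suffices to show that $\Delta=0$ on $(0,a')$ whenever $a<a'<\min(2a,b)$, since this step can be repeated.

By Lemma \ref{lemma:duhamel} the restriction of $\mu_x^\theta$ to $[0,a)$ does not depend on $\theta$. As $\Delta$ vanishes on $(0,a)$, the restriction of $\Delta*\mu_x^\theta$ to $[0,2a)$ does not depend on $\theta$ either, and so it equals $D_x/x$. Let $M=\sup_{t\leq a'}V(t)$, which is finite. We have $V=0$ on $(0,a]$, and hence $U=0$ on $(0,\xi(a)]$. For $a<t\leq a'$ Lemma \ref{lemma:mass} gives
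$$
V(t)\leq\frac1{\xi(t)}\int_{\xi(a)}^{\xi(t)}U(x)\,dx\leq\left(1-\frac{\xi(a)}{\xi(a')}\right)M.
$$
Thus $M=0$, and \eqref{eq:titchmarsh} applies.
\end{proof}

\section{The L\'evy tails near the origin}
\label{sec:origin}
We now give a condition under which $\Delta$ vanishes near the origin, and hence on all of $(0,b)$.
\begin{prop}
\label{prop:key}
Given $\alpha\in(0,1)$ and $c_0>0$ there exist $\eta>0$ and an integer $k\geq1$, depending only on $\alpha$ and $c_0$, with the following property. Suppose that \eqref{eq:common} holds, that $c\leq c_0$, and that for some $t_*\in(0,b)$
\begin{gather}
\label{eq:H1}
\xi(t)\leq2(t/s)^\alpha\xi(s),\quad 0<s\leq t\leq t_*,\\
\label{eq:H2}
\xi(t)\Bigl(|\Delta(t)|+|\tilde\Pi-\Pi|\bigl((2^{-k}t,t]\bigr)\Bigr)\leq\eta,\quad 0<t\leq t_*.
\end{gather}
Then $\Delta=0$ on $(0,b)$.
\end{prop}

The difficulty is that $\Delta*\mu_x^\theta$ now depends on $\theta$, while Lemma \ref{lemma:mass} controls only its average. Two lemmas are needed. The first compares the function with its average, after splitting off a part of $\Delta$ which may have infinite variation.
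\begin{lemma}
\label{lemma:split}
Let $0<t<b$ and $x=\xi(t)$. Suppose that $\Delta(s)=\Delta_0(s)+\beta([0,s])$ for $0<s\leq t$, where $\beta$ is a finite signed measure. Then
$$
(1-x\|\beta\|_t)V(t)\leq\frac1x\int_0^xU(y)\,dy+2\sup_\theta\|\Delta_0*\mu_x^\theta\|_t.
$$
\end{lemma}
\begin{proof}
On $(0,t)$ we have
$$
\Delta*\mu_x^\theta-\Delta*\mu_x^{\theta'}=\Delta_0*(\mu_x^\theta-\mu_x^{\theta'})+\beta*(F_x^\theta-F_x^{\theta'}),
$$
and $\|F_x^\theta-F_x^{\theta'}\|_t\leq xV(t)$ by Lemma \ref{lemma:duhamel}. Averaging over $\theta'$ gives
$$
\|\Delta*\mu_x^\theta-D_x/x\|_t\leq2\sup_{\theta'}\|\Delta_0*\mu_x^{\theta'}\|_t+x\|\beta\|_tV(t).
$$
Now use Lemma \ref{lemma:mass} and take the supremum over $\theta$.
\end{proof}

The function $\Delta_0$ will be the part of $\Delta$ close to the origin. Only convolutions of $\Delta$ are under control, so this part must be cut out without undoing the convolution. The second lemma does so with the loss of a constant factor only. The cut-off function is of the type constructed by Ingham \cite{I}, and integrating its Fourier transform against a group of subexponential growth is an idea from the theory of non-quasianalytic algebras of Beurling and Domar \cite{D}.
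\begin{lemma}
\label{lemma:cutoff}
Let $\alpha\in(0,1)$ and $B>0$. There exist a constant $K$ and a continuous non-increasing function $\chi$ on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, both depending only on $\alpha$ and $B$, with the following property. Let $\{\nu_x\}$ be a semigroup without drift and with tail $N_\nu$, and let $x,r>0$ satisfy
$$
xN_\nu(s)\leq B(r/s)^\alpha,\quad0<s\leq r.
$$
Then, for every locally integrable $g$ and every $t>0$,
$$
\bigl\|\bigl(\chi(\cdot/r)g\bigr)*\nu_x\bigr\|_t\leq K\|g*\nu_x\|_r.
$$
\end{lemma}
\begin{proof}
Put $\alpha'=(1+\alpha)/2$ and $a_j=\varepsilon j^{-1/\alpha'}$, with $\varepsilon$ chosen so that $\sum_{j\geq1}a_j=1/4$. Let $\varrho$ be the convolution of the uniform distributions on the intervals $[-a_j,a_j]$, and let $\chi=1_{[-3/4,3/4]}*\varrho$. On $[0,\infty)$ this function has the required shape. The Fourier transform of $\varrho$ is the product of the factors $\sin(a_j\omega)/(a_j\omega)$, and those with $j\leq(\varepsilon|\omega|/e)^{\alpha'}$ have modulus at most $1/e$. Hence
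$$
\chi(s)=\int_{\mathbb R}\widehat\chi(\omega)e^{i\omega s}\,d\omega,\qquad
|\widehat\chi(\omega)|\leq\exp\bigl(1-(\varepsilon|\omega|/e)^{\alpha'}\bigr).
$$
Since $\alpha'>\alpha$, the number
$$
K=\int_{\mathbb R}|\widehat\chi(\omega)|\exp\left(2B+\frac{2B|\omega|^\alpha}{1-\alpha}\right)d\omega
$$
is finite.

Let $\Lambda$ be $x$ times the L\'evy measure of the semigroup, and assume first that $\Lambda$ is finite. In the convolution algebra of finite complex measures on $[0,\infty)$ we then have $\nu_x=\exp(\Lambda-\Lambda((0,\infty))\delta_0)$, so $\nu_x$ is invertible. Put
$$
f=1_{[0,r]}\,(g*\nu_x),\qquad g_1=f*\nu_x^{-1}.
$$
The function $g_1$ is integrable and equals $g$ almost everywhere on $[0,r]$. Thus $\chi(\cdot/r)g=\chi(\cdot/r)g_1$. Multiplication by $e_\omega(s)=e^{i\omega s/r}$ is an automorphism of the algebra, and therefore
$$
(e_\omega g_1)*\nu_x=(e_\omega f)*\exp\bigl((1-e_\omega)\Lambda\bigr).
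$$
Integration against $\widehat\chi$ gives
\begin{equation}
\label{eq:calculus}
\bigl(\chi(\cdot/r)g\bigr)*\nu_x=\int_{\mathbb R}\widehat\chi(\omega)\,(e_\omega f)*\exp\bigl((1-e_\omega)\Lambda\bigr)\,d\omega.
\end{equation}
For all $s>0$ we have $xN_\nu(s)\leq B(1+(r/s)^\alpha)$. The total variation of $(1-e_\omega)\Lambda$ is consequently at most
$$
\int\min\left(2,\frac{|\omega|s}r\right)\Lambda(ds)=\frac{|\omega|}r\int_0^{2r/|\omega|}xN_\nu(s)\,ds\leq2B+\frac{2B|\omega|^\alpha}{1-\alpha}.
$$
Taking norms in \eqref{eq:calculus} proves the inequality for finite $\Lambda$.

In general, restrict $\Lambda$ to $(1/n,\infty)$. This preserves the hypothesis, and the corresponding laws converge weakly to $\nu_x$. Both sides of the inequality therefore converge as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Take $K$ and $\chi$ from Lemma \ref{lemma:cutoff} with $B=2c_0$. Put $\eta=(1-2^{\alpha-1})/16$ and choose $k\geq1$ such that
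$$
2K\,2^{(1-k)(1-\alpha)}\leq\eta.
$$
By \eqref{eq:H1} and \eqref{eq:tail}, applied to both semigroups,
\begin{equation}
\label{eq:scaling}
\xi(t)N^\theta(s)\leq2c\,(t/s)^\alpha,\quad0<s\leq t\leq t_*,\quad0\leq\theta\leq1.
\end{equation}
In particular $\Delta(s)=O(s^{-\alpha})$, so that
$$
M=\sup_{0<t\leq t_*}\frac{V(t)}{t^{1-\alpha}}<\infty.
$$
Fix $t\leq t_*$, and put $x=\xi(t)$, $r=2^{1-k}t$ and $\Delta_0=\chi(\cdot/r)\Delta$. We estimate the three quantities in Lemma \ref{lemma:split}.

The function $\Delta-\Delta_0$ is right-continuous and vanishes on $(0,2^{-k}t]$. It is the product of $\Delta$ and a monotone function with values in $[0,1]$. Its variation on $(0,t]$ is thus at most the supremum of $|\Delta|$ on $[2^{-k}t,t]$ plus the variation of $\Delta$ on that interval. By \eqref{eq:H2} it has the form $\beta([0,s])$ with
$$
x\|\beta\|_t\leq2\eta.
$$

By \eqref{eq:scaling}, Lemma \ref{lemma:cutoff} applies to $\mu^\theta_{\xi(r)}$. Since $\xi(r)\leq x$ we get
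$$
2\|\Delta_0*\mu_x^\theta\|_t\leq2\|\Delta_0*\mu^\theta_{\xi(r)}\|_t\leq2KV(r)\leq\eta Mt^{1-\alpha}.
$$

Finally, for $y\leq x$ we have $m_p(y)\leq t$ and $U(y)\leq Mm_p(y)^{1-\alpha}$. By \eqref{eq:H1}, $\xi(t/2)\geq x/4$, so that $m_p(y)\leq t/2$ for $y\leq x/4$. Hence
$$
\frac1x\int_0^xU(y)\,dy\leq\left(\frac34+\frac{2^{\alpha-1}}4\right)Mt^{1-\alpha}=(1-4\eta)Mt^{1-\alpha}.
$$

Lemma \ref{lemma:split} now yields $(1-2\eta)V(t)\leq(1-3\eta)Mt^{1-\alpha}$ for all $t\leq t_*$, which forces $M=0$. The conclusion follows from \eqref{eq:titchmarsh} and Proposition \ref{prop:continuation}.
\end{proof}

\section{Semigroups determined by a quantile}
Condition \eqref{eq:H2} involves both semigroups. In the main result it is deduced from the common quantile alone.
\begin{thm}
\label{thm:main}
There exist numbers $\kappa(p)\in(1,2)$, $0<p<1$, with $\kappa(p)\to2$ as $p\to1$, such that the following holds. Let $\{\mu_x\}$ be a semigroup satisfying, with $\kappa=\kappa(p)$,
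\begin{equation}
\label{eq:growth}
m_p(\kappa x)\geq2m_p(x)\quad\text{for all sufficiently small }x.
\end{equation}
Then $\{\mu_x\}$ is determined by its $p$-quantile. Moreover, if $0<x_0\leq\infty$ and $\{\tilde\mu_x\}$ is any semigroup with $\tilde m_p=m_p$ on $(0,x_0)$, then $d=\tilde d=0$ and
$$
\tilde N(t)=N(t)\quad\text{for }0<t<\sup_{x<x_0}m_p(x).
$$
\end{thm}
\begin{proof}
Suppose that \eqref{eq:growth} holds for some $\kappa\in(1,2)$ and that $\tilde m_p=m_p$ on $(0,x_0)$. Lemma \ref{lemma:basic} gives $\tilde d=d$ and $\kappa d\geq2d$, so both drifts vanish. Let $b=\sup_{x<x_0}m_p(x)$. By \eqref{eq:inverse} the quantile is unbounded unless the L\'evy measure is zero. For $x_0=\infty$, therefore, either $b=\infty$ or $\Pi=\tilde\Pi=0$, and it is enough to prove the last assertion.

We may assume $b>0$, and then $\Pi$ and $\tilde\Pi$ are non-zero. For $t<b$, \eqref{eq:inverse} shows that $\xi(t)$ and $\tilde\xi(t)$ are less than $x_0$ and equal. Thus \eqref{eq:common} holds. Next,
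\begin{equation}
\label{eq:doubling}
\xi(2t)\leq\kappa\,\xi(t)\quad\text{for all sufficiently small }t.
\end{equation}
This is clear if $\xi(0+)>0$. Otherwise \eqref{eq:growth} can be applied to $x=\xi(2t)/\kappa$. It gives $2m_p(x)\leq m_p(\xi(2t))\leq2t$, that is, $x\leq\xi(t)$. By iterating \eqref{eq:doubling} we obtain \eqref{eq:H1}, and hence \eqref{eq:scaling}, for small $t_*$ and any $\alpha\in(0,1)$ with $\kappa\leq2^\alpha$. It remains to verify \eqref{eq:H2}, which we do in two situations.

\emph{(a) $p$ is given and $\kappa$ is close to $1$.} Let $\kappa\leq\sqrt2$, and take $\eta$ and $k$ from Proposition \ref{prop:key} with $\alpha=1/2$ and $c_0=c$. By \eqref{eq:tail} and \eqref{eq:doubling}, for small $t$,
\begin{equation}
\label{eq:upper}
\xi(t)N(2^{-k}t)\leq\kappa^kc.
\end{equation}
Let $n$ be an integer with $4c\,2^{-n/2}<1$. For small $t$ we have $\xi(2^nt)\leq\kappa^n\xi(t)$, and \eqref{eq:scaling} gives $\xi(t)\int_0^tN\leq4ct$. The lower bound in \eqref{eq:bounds}, with $(x,s,t)$ replaced by $(\xi(2^nt),t,2^nt)$, then shows that
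$$
p\geq e^{-\kappa^n\xi(t)N(t)}\bigl(1-4c\,2^{-n/2}\bigr),
$$
or equivalently
\begin{equation}
\label{eq:lower}
\xi(t)N(t)\geq\kappa^{-n}\Bigl(c+\log\bigl(1-4c\,2^{-n/2}\bigr)\Bigr).
\end{equation}
Choose first $n$ and then $\kappa>1$, both depending only on $p$, so that the right-hand sides of \eqref{eq:upper} and \eqref{eq:lower} are within $\eta/6$ of $c$. The same two estimates hold for $\tilde N$. Hence each of
$$
|\Delta(t)|,\qquad\Pi((2^{-k}t,t]),\qquad\tilde\Pi((2^{-k}t,t])
$$
is at most $\eta/(3\xi(t))$ for small $t$, and \eqref{eq:H2} follows.

\emph{(b) $\kappa<2$ is given and $p$ is close to $1$.} Take $\eta$ and $k$ from Proposition \ref{prop:key} with $\alpha=\log_2\kappa$ and $c_0=1$. By \eqref{eq:scaling} the left-hand side of \eqref{eq:H2} is at most
$$
\xi(t)\bigl(N(2^{-k}t)+\tilde N(2^{-k}t)\bigr)\leq4c\,2^{k\alpha}.
$$
So the proposition applies as soon as $c\leq\eta\,2^{-k\alpha}/4$.

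By (a) the conclusion holds for each $p$ with some $\kappa(p)>1$, and by (b) these numbers can be chosen to tend to $2$ as $p\to1$.
\end{proof}

\begin{cor}
\label{cor:gamma}
For every $p\in(0,1)$ the gamma semigroup is determined by its $p$-quantile. For $0<x_0<\infty$, a semigroup satisfies $m_p=g_p$ on $(0,x_0)$ if and only if $d=0$ and
$$
N(t)=\int_t^\infty\frac{e^{-s}}s\,ds\quad\text{for }0<t<g_p(x_0).
$$
\end{cor}
\begin{proof}
By \eqref{eq:gp}, $g_p(\kappa x)/g_p(x)\to\infty$ as $x\to0$, for every $\kappa>1$. Since $g_p$ is continuous and strictly increasing, Theorem \ref{thm:main} gives the first assertion and the necessity of the condition. Conversely, under that condition Lemma \ref{lemma:duhamel} shows that $F_x$ agrees with the gamma distribution function on $[0,g_p(x_0))$. This interval contains $g_p(x)$ for $x<x_0$.
\end{proof}

In particular, moving mass of the gamma L\'evy measure within $(g_p(x_0),\infty)$ does not change the quantile on $(0,x_0)$. No information about $g_p$ at the origin alone can therefore characterize the gamma semigroup.

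For further examples we use regular variation. The theorems of Karamata and Potter can be found in \cite[Chapter 1]{BGT}.
\begin{lemma}
\label{lemma:rv}
Suppose that $d=0$ and that $N$ is regularly varying at zero of index $-a$, where $0\leq a<1$. Then, as $t\to0$, $\xi(t)N(t)$ has a positive limit which depends only on $a$ and $p$. In particular $\xi$ is regularly varying of index $a$.
\end{lemma}
\begin{proof}
Let $a=0$ and $0<\varepsilon<1/c$. Then $\int_0^{\varepsilon t}N\sim\varepsilon tN(t)$, so \eqref{eq:bounds} with $s=\varepsilon t$ and \eqref{eq:tail} give
$$
\liminf_{t\to0}\xi(t)N(t)\geq c+\log(1-\varepsilon c).
$$
Together with \eqref{eq:tail} this shows that the limit is $c$.

For $a>0$, Karamata's theorem gives $\phi(\lambda/t)/N(t)\to\Gamma(1-a)\lambda^a$. Hence, for $y>0$,
$$
F_{y/N(t)}(t)\to\mathbb P(y^{1/a}Z\leq1),
$$
where $Z$ is a positive stable variable with Laplace transform $\exp(-\Gamma(1-a)\lambda^a)$. The limit is continuous in $y$ and decreases strictly from $1$ to $0$. Therefore $\xi(t)N(t)$ tends to the value of $y$ at which it equals $p$.
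\end{proof}

\begin{cor}
\label{cor:rv}
A semigroup without drift is determined by its $p$-quantile if its tail is regularly varying at zero of index $-a$, where $0\leq a<\log_2\kappa(p)$.
\end{cor}
\begin{proof}
By Lemma \ref{lemma:rv}, \eqref{eq:doubling} holds with $\kappa=\kappa(p)$. Let $x$ be small and let $t$ be slightly larger than $m_p(\kappa x)/2$. Then $\kappa x\leq\xi(2t)\leq\kappa\xi(t)$, so that $m_p(x)\leq t$. This proves \eqref{eq:growth}.
\end{proof}

The case $a=0$ applies for every $p$, and includes all compound Poisson semigroups. Each one-sided stable semigroup, and the inverse Gaussian semigroup, is determined by its $p$-quantile for every $p$ sufficiently close to $1$. If something is assumed about both semigroups, then no restriction on $p$ is needed.
\begin{thm}
\label{thm:pairs}
Let $p\in(0,1)$. Two semigroups with $m_p=\tilde m_p$ on $(0,\infty)$ are equal in each of the following cases:
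\begin{enumerate}
\item[(i)] $\tilde N-N$ does not change sign on some interval $(0,\varepsilon)$;
\item[(ii)] $\tilde\Pi-\Pi$ has finite total variation;
\item[(iii)] near zero both L\'evy measures have regularly varying densities, with indices in $(-2,-1)$.
\end{enumerate}
\end{thm}
\begin{proof}
The drifts are equal by Lemma \ref{lemma:basic}, and removing them subtracts the same linear function from both quantiles. If one L\'evy measure is zero then so is the other, by \eqref{eq:inverse}. We may thus assume that we are in the setting of Section \ref{sec:two} with $b=\infty$. By Proposition \ref{prop:continuation} it suffices to show that $\Delta$ vanishes near zero.

(i) By symmetry let $\Delta\geq0$ on $(0,\varepsilon)$. If $\Delta$ is not identically zero there, then by right-continuity it is positive on an interval $[s,t]$ with $0<s<t<\varepsilon$. Put $x=\xi(t)$ and $\bar\mu=\int_0^1\mu_x^\theta\,d\theta$. Approach $t$ from the right through points at which $D_x=x\Delta*\bar\mu$. Right-continuity and Fatou's lemma give
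$$
0=D_x(t)\geq x\int_{[0,t-s]}\Delta(t-u)\,\bar\mu(du).
$$
This is impossible, since $\bar\mu([0,t-s])>0$.

(ii) If $\Pi$ is finite, Corollary \ref{cor:rv} applies. Otherwise $\xi(0+)=0$ by \eqref{eq:tail}, and so $m_p(x)>0$ for all $x$. We have $\Delta(s)=\beta([0,s])$ for a signed measure $\beta$ of total variation at most some $C>0$. The function $H(x)=x^{-1}\int_0^xU$ is non-decreasing, and $H(0+)=0$ because $U(x)\leq\|\Delta\|_{m_p(x)}$. Let $x<1/(2C)$. For $t<m_p(x)$ we have $\xi(t)<x$, and Lemma \ref{lemma:split} with $\Delta_0=0$ gives $(1-Cx)V(t)\leq H(x)$. Hence $U(x)\leq(1+2Cx)H(x)$, and almost everywhere on $(0,1/(2C))$
$$
H'(x)=\frac{U(x)-H(x)}x\leq2CH(x).
$$
It follows that $H$, and with it $U$, vanishes on this interval. Now use \eqref{eq:titchmarsh}.

(iii) Let the densities $w$ and $\tilde w$ have indices $-1-a$ and $-1-\tilde a$. By Karamata's theorem $N(t)\sim tw(t)/a$ and $\tilde N(t)\sim t\tilde w(t)/\tilde a$. Since $\xi=\tilde\xi$, Lemma \ref{lemma:rv} gives first $a=\tilde a$ and then $N\sim\tilde N$. Hence $w\sim\tilde w$. For each $k$ the left-hand side of \eqref{eq:H2} is therefore $\xi(t)\,o(N(t))$, which tends to $0$. Potter's bound gives \eqref{eq:H1} for any $\alpha\in(a,1)$, and Proposition \ref{prop:key} applies.
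\end{proof}

\begin{rem}
In Theorem \ref{thm:main} the competing semigroup must be concentrated on $[0,\infty)$. Let $Z$ and $Z'$ be independent positive stable variables of index $a<\log_2\kappa(p)$. For small $\varepsilon>0$ the $p$-quantile of $Z-\varepsilon Z'$ is positive, so a multiple of this variable has the same $p$-quantile $q$ as $Z$. Both laws are strictly stable, and both generate convolution semigroups on $\mathbb R$ with $p$-quantile $qx^{1/a}$.
\end{rem}

\begin{rem}
We know of no two different semigroups on $[0,\infty)$ with a common $p$-quantile. By Theorem \ref{thm:pairs}, the difference of their tails would have infinitely many sign changes and infinite variation near the origin. The results above do not decide whether the stable semigroup of index $1/2$ is determined by its median among all semigroups.
\end{rem}

\appendix

\section{A limit theorem}
\label{sec:limit}
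Since Corollary \ref{cor:gamma} assumes nothing about the competing semigroup, it can be combined with a compactness argument.
\begin{prop}
Let $p\in(0,1)$. For each $n$ let $Y_{n,1},Y_{n,2},\ldots$ be independent, identically distributed, non-negative random variables, and put $S_n(x)=\sum_{j\leq nx}Y_{n,j}$. Suppose that, for every $x>0$, the $p$-quantile of $S_n(x)$ tends to $g_p(x)$. Then, for every $x>0$, $S_n(x)$ converges in law to the gamma distribution of shape $x$.
\end{prop}
\begin{proof}
Let $l$ be a positive integer and $t>g_p(l)$. For large $n$,
$$
\mathbb P(S_n(1)\leq t)^l\geq\mathbb P(S_n(l)\leq t)\geq p.
$$
Since $p^{1/l}\to1$, the sequence $S_n(1)$ is tight. Take a subsequence along which it converges in law, and write the Laplace transform of the limit as $e^{-\phi}$. Along this subsequence the transform of $S_n(x)$ tends to $e^{-x\phi}$, so the limit laws form a semigroup $\{\mu_x\}$. Its distribution functions satisfy
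$$
F_x(t)\geq p\ \text{ for }t>g_p(x),\qquad F_x(t)\leq p\ \text{ for }t<g_p(x).
$$
The first inequality gives $m_p\leq g_p$, and hence $d=0$. The second then gives $\Pi\neq0$. By Lemma \ref{lemma:basic}, $F_x(t)$ is continuous and strictly decreasing in $x$, so the two inequalities show that $\xi$ is the inverse function of $g_p$. Thus $m_p=g_p$, and $\{\mu_x\}$ is the gamma semigroup by Corollary \ref{cor:gamma}. As the limit does not depend on the subsequence, the assertion follows.
\end{proof}

\end{document}
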